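\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\fK}{\mathfrak{K}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\fO}{\mathfrak{O}}
\newcommand{\fV}{\mathfrak{V}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}

\title[A sharp impossibility result without continuity]{Causal inference in and near degenerate systems: A sharp impossibility result without continuity}
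\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Wang and Wang showed that no measure of causal strength meets three natural criteria near a distribution in which the cause lies in some, but not all, Markov boundaries of the response. One of the criteria is continuity, so their theorem leaves open whether a discontinuous measure could still be learned from data. We replace continuity by a criterion that follows either from continuity or from the existence of a pointwise consistent estimator, and show that the impossibility persists when the candidate causes range over the real line. For any mixture of discrete and continuous variables, we give necessary and sufficient conditions for impossibility under both the original and the weakened criteria. These conditions also hold at some Gaussian distributions with a unique Markov boundary. We then find the exact size of the obstruction. For continuous causes and a finite response, with conditional mutual information as the required strength, the least possible local estimation error is one quarter of the information in dispute. One explicit measure attains the optimal error at every distribution.
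\begin{flushleft}
{\bf KEY WORDS:} Causal strength; Consistent estimation; Impossibility theorem; Markov boundary.
\end{flushleft}
\end{abstract}
\maketitle

\section{Introduction}

A causal graph says which variables act on a response, and analysts usually also want to know how strongly they act. Proposed answers include conditional mutual information, the causal strength of Janzing et al.\ (2013) and the part mutual information of Zhao et al.\ (2016). Wang \& Wang (2020) asked three things of such a measure of $X\to Y$. It should be continuous in the distribution. It should vanish when the Markov boundary of $Y$ is unique and omits $X$. When the boundary is unique and contains $X$, its magnitude should have a positive lower bound that ignores the variables outside the boundary. Their main theorem says that these requirements conflict near every degenerate system, that is, one in which $X$ lies in some but not all Markov boundaries.

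This conflict need not prevent statistical inference. Suppose that $X$ and a second candidate cause $Z$ are binary, and give $X\to Y$ strength one if $X$ and $Y$ are dependent given $Z$, and zero otherwise. This measure meets the last two requirements. Although discontinuous, it can be estimated consistently at every distribution, even when $X=Z=Y$. One might therefore hope that the impossibility always disappears when continuity is exchanged for estimability.

In this paper we determine when it does. In Section \ref{sec:main} we introduce a criterion that holds for every continuous measure and for every consistently estimable one. Theorem \ref{thm:1} gives a necessary and sufficient condition for impossibility under this criterion, and another under the original one. For continuous candidate causes the two conditions coincide: $X$ and at least one other candidate are each redundant given the rest. The theorem of Wang \& Wang then holds under a weaker criterion and around a strictly larger class of distributions, and that class cannot be enlarged. Theorem \ref{thm:2} gives the exact error that remains with unlimited data. In Section \ref{sec:optimal} we construct a measure that attains it.

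Other difficulties with redundant variables have been studied for feature importance (Verdinelli \& Wasserman, 2024), feature rankings (Caraker et al., 2026) and interventional means under poor overlap (Bellot, 2026). The closest work in method concerns conditional independence testing. Following Shah \& Peters (2020), Boeken et al.\ (2026) and Sutherland (2026) ruled out pointwise consistent tests, with finite precision and in general, respectively. Their results exclude the zero--one measure above when $Z$ is continuous. In contrast, we must exclude measures that may be arbitrarily small under dependence and may take any value at degenerate systems. Estimating such a measure does not amount to testing, and indeed some indices that vanish exactly under conditional independence are consistently estimable (Azadkia \& Chatterjee, 2021; Sutherland, 2026). We borrow from the two testing papers the use of Baire category, and from Sutherland the gluing of small components over disjoint regions. Imitating a distribution by a large sample from it is also a known device (e.g.\ Barber, 2020).

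\section{Background}

\subsection{Set-up}

Let $\cS$ be a finite set of candidate causes of $Y$. Fix $X\in\cS$ and write $\cL=\cS\setminus\{X\}$. Each variable, including $Y$, is either \emph{discrete}, with a sample space of at least two integers, or \emph{continuous}, with sample space $\mathbb{R}$. These words refer to the sample space only. A set of variables is discrete if all its members are. The reference measure is counting measure for a discrete variable, Lebesgue measure for a continuous one, and the product measure for a set of variables.

The model $\fS$ is either the \emph{full model}, consisting of all distributions of $(Y,\cS)$, or the \emph{density model}, consisting of those with a density with respect to the reference measure. All results hold for both. Each is a complete metric space under the total variation distance $\|p-q\|=\sup_F|p(F)-q(F)|$, and neighborhoods are open sets for this distance. We write $q_{Y,\cA}$ for the law of $(Y,\cA)$ under $q$, and $q^E$ for $q$ conditioned on an event $E$. An estimator is a sequence of measurable real functions $T_n$ of $n$ independent observations. Consistency means convergence in probability.

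\subsection{Markov boundaries and degeneracy}

A set $\cA\subseteq\cS$ is a \emph{Markov blanket} under $q$ if the conditional law of $Y$ given $\cS$ has a version that depends only on $\cA$. A minimal blanket is a \emph{Markov boundary}. Three facts follow at once from the definition.

\begin{itemize}
\item[(B1)] Every superset of a blanket is a blanket, and every blanket contains a boundary.
\item[(B2)] Reweighting $q$ by a function of $\cS$, for instance conditioning on an event determined by $\cS$, preserves the conditional law of $Y$ given $\cS$, and hence every blanket.
\item[(B3)] Suppose $\cA$ is a blanket under each of $q_1,\ldots,q_N$, and some variable in $\cA$ takes values in pairwise disjoint sets under these distributions. Then $\cA$ is a blanket under any mixture of them, since that variable reveals the component.
\end{itemize}

Following Wang \& Wang (2020), call $V\in\cS$ \emph{essential} if $\cS\setminus\{V\}$ is not a blanket. By (B1), an essential variable lies in every blanket.

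\begin{definition}
A distribution is \emph{degenerate} if $X$ lies in some but not all Markov boundaries.
\end{definition}

By (B1), degeneracy means that $\cL$ is a blanket and that there is a blanket $\cM\ni X$ for which $\cM\setminus\{X\}$ is not a blanket.

\subsection{Measures of information}

Fix a continuous, strictly convex function $\psi$ on $[0,1]$, a finite or countable family of sets $F_j$ whose probabilities determine the law of $Y$, and summable weights $\lambda_j>0$. For $\cA\subseteq\cS$ and $X\in\cM\subseteq\cS$, define
\[
J_\cA(q)=\sum_j\lambda_j\,\E_q\,\psi\{q(Y\in F_j\mid\cA)\},\qquad \Delta_\cM=J_\cM-J_{\cM\setminus\{X\}}.
\]
If $Y$ has a finite sample space, we may take singletons $F_j$, weights $\lambda_j=1$ and $\psi(t)=t\log t$. Then $\Delta_\cM$ is the conditional mutual information $\textsc{cmi}(X,Y\mid\cM\setminus\{X\})$. For general $Y$, we may take half-lines with rational endpoints and $\psi(t)=t^2$, which gives a relative of the index of Azadkia \& Chatterjee (2021).

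\begin{lemma}\label{lem:info}
Let $\cA\subseteq\cB\subseteq\cS$.
\begin{itemize}
\item[(i)] $J_\cA\le J_\cB$, with equality if and only if $Y$ is independent of $\cB$ given $\cA$.
\item[(ii)] $J_\cA$ is continuous. Hence the distributions under which $\cA$ is a blanket form a closed set.
\item[(iii)] $J_\cA$ has an estimator that is consistent at every $q\in\fS$.
\item[(iv)] If $\cA$ is discrete, some test of whether $\cA$ is a blanket has error probability tending to zero at every $q\in\fS$.
\end{itemize}
\end{lemma}

These facts are essentially known; see Lauritzen (2024) and Propositions 1.2 and 1.7 of Sutherland (2026). All lemmas are proved in the supplementary material.

\section{When can a causal influence be quantified from data?}\label{sec:main}

\subsection{Criteria for causal effect measures}

Let $\fN\subseteq\fS$ be open and let $f:\fN\to\mathbb{R}$ measure the strength of $X\to Y$. The criteria of Wang \& Wang (2020) are as follows.

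\begin{itemize}
\item[C1.] The function $f$ is continuous on $\fN$.
\item[C2.] If $q\in\fN$ has a unique Markov boundary and it omits $X$, then $f(q)=0$.
\item[C3.] For each $\cM\ni X$ there is a function $c_\cM$ such that $|f(q)|\ge c_\cM(q_{Y,\cM})>0$ whenever $\cM$ is the unique Markov boundary under $q\in\fN$.
\end{itemize}

We assume no regularity of $c_\cM$, not even measurability. To weaken C1, consider an analyst who is told the distribution up to a small error and also receives unlimited data.

\begin{definition}[Local error]
For $p\in\fN$, let $\omega(f,p)$ be the infimum of all $\eta\ge0$ for which there are a neighborhood $\fV\subseteq\fN$ of $p$ and an estimator $T_n$ such that
\begin{equation}\label{eq:accuracy}
\mathrm{pr}_q\{|T_n-f(q)|>\eta\}\to0\qquad\text{for every }q\in\fV.
\end{equation}
Let $\omega_0(f,p)$ be the same infimum when $T_n$ must be a fixed constant. An empty infimum is $\infty$.
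\end{definition}

Clearly $\omega\le\omega_0$, and $f$ is continuous at $p$ exactly when $\omega_0(f,p)=0$. Our replacement for C1 is the following.

\begin{itemize}
\item[C1$^*$.] $\omega(f,q)=0$ for every $q\in\fN$.
\end{itemize}

Every continuous measure satisfies C1$^*$, as does every measure with an estimator that is consistent at each point of $\fN$. No rate or uniformity is required, and the estimator may depend on the neighborhood and on the desired accuracy.

\subsection{A sharp impossibility result}

Call $Z\in\cL$ a \emph{rival} of $X$ at $p$ if neither $X$ nor $Z$ is essential under $p$. With $\cW=\cS\setminus\{X,Z\}$, put
\[
\sigma_Z(p)=\inf_{w,A,B}\;p\{\cW=w,\ \one_A(X)\ne\one_B(Z)\}.
\]
Here $w$ ranges over the sample space of $\cW$, which is a single point if $\cW$ is empty, and $A,B$ range over the nonempty proper Borel subsets of the sample spaces of $X,Z$. For finite sample spaces, $\sigma_Z(p)=0$ says that some table $p(x,z,w)$ with $w$ fixed has two diagonal blocks, possibly zero, and vanishes outside them. If $\cW$ has an infinite sample space, or if both $X$ and $Z$ do, then $\sigma_Z$ is identically zero.

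We say that a list of criteria is \emph{incompatible near $p$} if there is no neighborhood of $p$ on which some measure satisfies all of them.

\begin{theorem}\label{thm:1}
Let $p\in\fS$.
\begin{itemize}
\item[(a)] C1$^*$, C2 and C3 are incompatible near $p$ if and only if $X$ has a rival $Z$ at $p$ such that $\cS\setminus\{X\}$ and $\cS\setminus\{Z\}$ each contain a continuous variable.
\item[(b)] C1, C2 and C3 are incompatible near $p$ if and only if $X$ has a rival $Z$ at $p$ with $\sigma_Z(p)=0$. Every degenerate distribution meets this condition.
\end{itemize}
\end{theorem}

To measure the size of the obstruction we must fix a scale in C3. We take $c_\cM=\Delta_\cM$, which for a finite response includes the choice suggested by Wang \& Wang. Define the information in dispute by
\[
\gamma_0(p)=\max\{\Delta_\cM(p): X\in\cM,\text{ and both $\cM$ and $\cL$ are blankets under }p\}.
\]
Let $\gamma(p)$ be the same maximum with the further requirement that neither $\cM$ nor $\cL$ is discrete. An empty maximum is zero. By Lemma \ref{lem:info}(i), $\gamma_0(p)>0$ exactly when $p$ is degenerate. If all variables in $\cS$ are continuous, then $\gamma=\gamma_0$.

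\begin{theorem}\label{thm:2}
If $f$ satisfies C2 and C3 with $c_\cM=\Delta_\cM$ on a neighborhood of $p$, then
\[
\omega(f,p)\ge\gamma(p)/4,\qquad \omega_0(f,p)\ge\gamma_0(p)/2.
\]
There is a measure $f^*$ on $\fS$ that satisfies these two criteria and attains both bounds at every $p\in\fS$. Moreover, $f^*$ has an estimator that is consistent at every $q$ with $\gamma(q)=0$.
\end{theorem}

For example, let $(X,Z)$ be uniform on $(0,1)^2\cup(-1,0)^2$ and let $Y$ be their common sign. On the scale of conditional mutual information, $\gamma=\gamma_0=\log2$. The least local error is $(\log2)/2$ without data and $(\log 2)/4$ with unlimited data.

\begin{corollary}\label{cor:1}
Suppose that all variables in $\cS$ are continuous. The following are equivalent.
\begin{itemize}
\item[(i)] On some neighborhood of $p$, a continuous measure satisfies C2 and C3.
\item[(ii)] On some neighborhood of $p$, a consistently estimable measure satisfies C2 and C3.
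\item[(iii)] Under $p$, either $X$ is essential or every variable in $\cL$ is essential.
\end{itemize}
\end{corollary}

\begin{corollary}\label{cor:2}
Some measure on $\fS$ satisfies C2 and C3 and has an everywhere consistent estimator if and only if either $\cL$ is discrete, or $X$ is discrete and $\cL$ consists of one variable.
\end{corollary}

\begin{remark}
Under a nonsingular Gaussian distribution, a variable is essential exactly when its coefficient in the regression of $Y$ on $\cS$ is nonzero. Both impossibilities therefore hold near every such distribution in which $X$ and one other variable have zero coefficients, although the density is positive and the Markov boundary is unique. By Theorem \ref{thm:2}, the unavoidable failures occur at degenerate distributions that accumulate there. Part (b) also goes beyond degeneracy for finite sample spaces, as when $X=Z$ is a fair bit independent of $Y$.
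\end{remark}

We now develop the tools for the lower bounds. The first is a variant of Lemma 4 of Wang \& Wang (2020), in which only part of the distribution is perturbed.

\begin{lemma}\label{lem:perturb}
Let $\cA$ be a blanket under $q\in\fS$. Let $E$ be an event determined by $\cS$, with $q(E)>0$, such that $\cA$ is a boundary under $q^E$. Put $s=(q^E)_{Y,\cA}\otimes\nu$, where $\nu$ is a law of $\cS\setminus\cA$ with a density. For $0<\epsilon<q(E)$, the distribution
\[
r=q+\epsilon(s-q^E)
\]
lies in $\fS$, has $\cA$ as its unique boundary, and satisfies $r_{Y,\cA}=q_{Y,\cA}$ and $\|r-q\|\le\epsilon$.
\end{lemma}

For the next three statements, fix $\cM$ with $X\in\cM\subsetneq\cS$ and suppose there are continuous variables $U\in\cM$ and $U'\in\cL$, possibly equal. Let $\fK$ be the set of $q\in\fS$ under which both $\cM$ and $\cL$ are blankets. It is closed, and hence complete. Let $E(q)$ be the event that neither $U$ nor $U'$ falls on an atom of its own marginal law under $q$. Define
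\[
\fG=\{q\in\fK: q(E(q))>0,\text{ and both $\cM$ and $\cL$ are boundaries under }q^{E(q)}\}.
\]
In the density model there are no such atoms, so $q^{E(q)}=q$.

\begin{lemma}\label{lem:generic}
The set $\fG$ is open and dense in $\fK$.
\end{lemma}

The next lemma says that, at any fixed sample size, a step out of $\fK$ can be imitated by a step inside $\fK$. The bound on the length of the second step does not depend on the sample size.

\begin{lemma}[Imitation]\label{lem:imitate}
Let $q\in\fK$, and let $s\in\fS$ give both $U$ and $U'$ atomless laws. Put $r=(1-\epsilon)q+\epsilon s$ with $0<\epsilon<1$. For every $\delta>0$, every $n$ and every $[0,1]$-valued statistic $\phi$ of $n$ observations, there is $q'\in\fK$ with $\|q'-q\|\le2\epsilon$ and $\E_{q'}\phi>\E_r\phi-\delta$.
\end{lemma}

If $f$ satisfies C3 on $\fN$ and $q\in\fG\cap\fN$, then $c_\cM(q_{Y,\cM})$ is defined and positive. Indeed, Lemma \ref{lem:perturb} gives a distribution in $\fN$ with the same law of $(Y,\cM)$ and with unique boundary $\cM$.

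\begin{proposition}\label{prop:core}
Let $f$ satisfy C2 and C3 on $\fN$, let $\fO\subseteq\fK\cap\fN$ be open in $\fK$, and let $g>0$. If the set $\{q\in\fG\cap\fO:c_\cM(q_{Y,\cM})\ge g\}$ is dense in $\fO$, then $\omega(f,p)\ge g/4$ for every $p\in\fO$.
\end{proposition}

\begin{proof}
Suppose that \eqref{eq:accuracy} holds on a neighborhood $\fV$ of $p$, and replace $\fO$ by $\fO\cap\fV$. Put $\phi_n=\min(|T_n|,g)$ and $u_n(q)=\E_q\phi_n$. Each $u_n$ is continuous, since $|u_n(q)-u_n(q')|\le gn\|q-q'\|$. By \eqref{eq:accuracy},
\begin{equation}\label{eq:bias}
\limsup_{n\to\infty}\big|u_n(q)-\min(|f(q)|,g)\big|\le\eta\qquad(q\in\fV).
\end{equation}
Fix $\delta>0$. For $m\ge1$, define the relatively open sets
\begin{align*}
\fO_m^+&=\{q\in\fO:u_n(q)>g-\eta-\delta\text{ for some }n\ge m\},\\
\fO_m^-&=\{q\in\fO:u_n(q)<\eta+\delta\text{ for some }n\ge m\}.
\end{align*}
We claim that they are dense in $\fO$. It suffices to approximate each $q\in\fG\cap\fO$ with $c_\cM(q_{Y,\cM})\ge g$. Let $E=E(q)$. Take any $\epsilon<\min\{q(E),1/2\}$ so small that the closed ball of radius $4\epsilon$ about $q$ lies in $\fV$ and meets $\fK$ only inside $\fO$.

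Apply Lemma \ref{lem:perturb} with $\cA=\cM$ to obtain $s$ and $r$. By C3, $|f(r)|\ge g$, so \eqref{eq:bias} gives an $n\ge m$ with $u_n(r)>g-\eta-\delta$. Write
\[
r=(1-\epsilon)\tilde q+\epsilon s,\qquad \tilde q=(q-\epsilon q^E)/(1-\epsilon).
\]
Then $\tilde q\in\fK$ by (B2), and $\|\tilde q-q\|\le2\epsilon$. Both $U$ and $U'$ are atomless under $s$, because each takes its law either from $q^E$ or from $\nu$. Lemma \ref{lem:imitate}, applied to $\tilde q$ and $\phi_n/g$, gives $q'\in\fK$ within $4\epsilon$ of $q$ with $u_n(q')>g-\eta-\delta$. Thus $q'\in\fO_m^+$.

Now apply Lemma \ref{lem:perturb} with $\cA=\cL$. This time $f(r)=0$ by C2, so $u_n(r)<\eta+\delta$ for some $n\ge m$. Lemma \ref{lem:imitate}, applied to $1-\phi_n/g$, gives a point of $\fO_m^-$ within $4\epsilon$ of $q$. This proves the claim.

By the Baire category theorem, some $q\in\fO$ lies in all the sets $\fO_m^+$ and $\fO_m^-$. For this $q$,
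\[
g-2\eta-2\delta\le\limsup_n u_n(q)-\liminf_n u_n(q)\le2\eta,
\]
where the second inequality follows from \eqref{eq:bias}, whatever the value of $f(q)$. Letting $\delta\to0$ gives $\eta\ge g/4$.
\end{proof}

The last tool identifies the limits of degenerate systems. The link between block-diagonal supports and failure of the intersection property of conditional independence is known; see Fink (2011) and Peters (2015).

\begin{lemma}\label{lem:closure}
A distribution $p$ lies in the closure of the set of degenerate distributions if and only if $X$ has a rival $Z$ at $p$ with $\sigma_Z(p)=0$.
\end{lemma}

\begin{proof}[Proof of the ``if'' parts of Theorem \ref{thm:1}]
Let $f$ satisfy C2 and C3 on a neighborhood $\fN$ of $p$.

(a) Take $\cM=\cS\setminus\{Z\}$, so that $p\in\fK$. By Lemma \ref{lem:generic}, $\fG\cap\fN$ is nonempty and open in $\fK$. It is the union over $k\ge1$ of its subsets on which $c_\cM(q_{Y,\cM})\ge1/k$. By the Baire category theorem, one of these subsets is dense in a nonempty relatively open set $\fO\subseteq\fG\cap\fN$. Proposition \ref{prop:core} gives $\omega(f,q)\ge1/(4k)$ on $\fO$, so C1$^*$ fails.

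(b) By Lemma \ref{lem:closure}, $\fN$ contains a degenerate $q$, to which the argument of Wang \& Wang applies. Take boundaries $\cM_1\ni X$ and $\cM_2\not\ni X$ under $q$, and apply Lemma \ref{lem:perturb} to each, with $E$ the sure event. Arbitrarily near $q$ there are then distributions with $|f|\ge c_{\cM_1}(q_{Y,\cM_1})>0$ and distributions with $f=0$. So C1 fails. The last sentence of (b) is contained in Lemma \ref{lem:closure}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:2}]
Suppose $\gamma(p)>0$ and let $\cM$ attain it. Then $\cM\ne\cS$, because $\Delta_\cS(p)=0$ when $\cL$ is a blanket. For $0<g<\gamma(p)$, the set $\fO=\{q\in\fK\cap\fN:\Delta_\cM(q)>g\}$ contains $p$ and is open in $\fK$. Lemma \ref{lem:generic} and Proposition \ref{prop:core} give $\omega(f,p)\ge g/4$. Now let $g\to\gamma(p)$.

Suppose $\gamma_0(p)>0$ and let $\cM$ attain it. A boundary $\cM_1\subseteq\cM$ must contain $X$, and at $p$
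\[
\Delta_{\cM_1}=J_\cS-J_{\cM_1\setminus\{X\}}\ge J_\cS-J_{\cM\setminus\{X\}}=\gamma_0.
\]
As in (b) above, every neighborhood of $p$ contains a point where $|f|\ge\gamma_0(p)$ and a point where $f=0$. Hence $\omega_0(f,p)\ge\gamma_0(p)/2$.
\end{proof}

\begin{remark}
The proof of Proposition \ref{prop:core} uses the estimator only through \eqref{eq:bias}. The bound $\gamma(p)/4$ therefore also holds when accuracy is measured by $\limsup_n\E_q|T_n-f(q)|$. The proof does use distributions with structure at arbitrarily fine scales, and we make no claim of impossibility for submodels with smoothness constraints.
\end{remark}

\section{An optimal measure and its estimation}\label{sec:optimal}

Our measure compares the information lost by discarding $X$ with the information lost by keeping only $\cM$. For $\cM\ni X$, put
\[
a=J_\cS-J_\cL,\qquad b_\cM=J_\cS-J_\cM.
\]
These are nonnegative, and they vanish exactly when $\cL$ and $\cM$, respectively, are blankets. Set $\theta_\cM=a/(a+b_\cM)$ when $a+b_\cM>0$. In the case of a tie, $a=b_\cM=0$, set
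\[
\theta_\cM=\begin{cases}
0&\text{if $\cL$ is discrete},\\
1&\text{if $\cM$ is discrete and $\cL$ is not},\\
1/2&\text{if neither is discrete}.
\end{cases}
\]
Call $\cM$ \emph{hard} if neither $\cM$ nor $\cL$ is discrete. Define
\[
f^*(q)=\max_{\cM\ni X}\theta_\cM(q)\,\Delta_\cM(q).
\]

\begin{algo}\label{alg:1}
An estimator of $f^*$.
\begin{enumerate}
\item {\bf Input} a sample and a collection $\mathcal{C}$ of hard sets.
\item {\bf Compute} nonnegative consistent estimates $\hat a,\hat b_\cM,\hat\Delta_\cM$ by Lemma \ref{lem:info}(iii).
\item {\bf For} each $\cM\ni X$:
\begin{itemize}
\item set $\hat\theta_\cM=\hat a/(\hat a+\hat b_\cM)$, with $0/0=0$;
\item if $\cL$ is discrete and the test of Lemma \ref{lem:info}(iv) accepts $\cL$ as a blanket, reset $\hat\theta_\cM=0$;
\item if $\cM$ is discrete, $\cL$ is not, and the test accepts $\cM$ as a blanket, reset $\hat\theta_\cM=1$;
\item if $\cM\in\mathcal{C}$, replace $\hat\theta_\cM$ by the nearest point of $[1/4,3/4]$.
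\end{itemize}
\item {\bf Output} $T_n=\max_{\cM\ni X}\hat\theta_\cM\hat\Delta_\cM$.
\end{enumerate}
\end{algo}

\begin{proof}[Completion of the proof of Theorem \ref{thm:2}]
We first check the criteria. Suppose that the unique boundary omits $X$, so that $a=0$. If $b_\cM>0$, then $\theta_\cM=0$. If $b_\cM=0$, then $\cM$ contains the unique boundary, hence so does $\cM\setminus\{X\}$, and $\Delta_\cM=0$. Thus $f^*=0$, which is C2. If instead the unique boundary $\cM$ contains $X$, then $a>0=b_\cM$. So $f^*\ge\Delta_\cM>0$, which is C3.

Next consider $\omega_0$. If $a(p)>0$, then $f^*$ is continuous at $p$. If $a(p)=0$, the terms of $f^*(q)$ with $b_\cM(p)>0$ tend to zero as $q\to p$. Each remaining term lies between $0$ and $\Delta_\cM(q)$, which tends to $\Delta_\cM(p)\le\gamma_0(p)$. The constant estimator $\gamma_0(p)/2$ therefore shows that $\omega_0(f^*,p)\le\gamma_0(p)/2$.

Now run Algorithm \ref{alg:1} on a sample from $q$. Before the truncation to $[1/4,3/4]$, the estimate $\hat\theta_\cM$ is consistent unless $\cM$ is hard and tied at $q$. To see this, note that the ratio is consistent whenever $a+b_\cM>0$. If $\cL$ is discrete, then $\theta_\cM=0$ whenever $a=0$, and the test decides consistently whether $a=0$. If only $\cM$ is discrete, then $\theta_\cM=1$ whenever $b_\cM=0$, and the test decides consistently whether $b_\cM=0$. If $\gamma(q)=0$, every hard tied set has $\Delta_\cM(q)=0$, so its term tends to zero. Hence with $\mathcal{C}=\emptyset$ the output is consistent at every $q$ with $\gamma(q)=0$.

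Finally, fix $p$ and $\delta>0$, and let $\mathcal{C}$ consist of the hard sets tied at $p$. By continuity, there is a neighborhood $\fV$ of $p$ on which no other hard set is tied and $\Delta_\cM\le\gamma(p)+\delta$ for all $\cM\in\mathcal{C}$. Let $q\in\fV$. The terms with $\cM\notin\mathcal{C}$ are estimated consistently. If $\cM\in\mathcal{C}$ is tied at $q$, then $\theta_\cM(q)=1/2$, so $|\hat\theta_\cM-\theta_\cM(q)|\le1/4$. If it is not tied, then $\hat\theta_\cM$ converges to the point of $[1/4,3/4]$ nearest to $\theta_\cM(q)$, and this point is within $1/4$ of $\theta_\cM(q)$. Consequently
\[
|T_n-f^*(q)|\le\max_{\cM\ni X}\big|\hat\theta_\cM\hat\Delta_\cM-\theta_\cM(q)\Delta_\cM(q)\big|\le\frac{\gamma(p)+\delta}{4}+o_P(1).
\]
As $\delta$ is arbitrary, $\omega(f^*,p)\le\gamma(p)/4$.
\end{proof}

\begin{proof}[Proof of the ``only if'' parts of Theorem \ref{thm:1}]
Suppose that the condition in (a) fails at $p$. By Lemma \ref{lem:info}(ii), a variable essential under $p$ stays essential nearby, so the condition fails throughout a neighborhood. There $\gamma=0$. Indeed, if $\cM$ attained $\gamma(q)>0$, then $\cM\ne\cS$, and any $Z\in\cS\setminus\cM$ would be a rival at $q$ of the kind described in (a). By Theorem \ref{thm:2}, $f^*$ is consistently estimable on this neighborhood, so it satisfies C1$^*$, C2 and C3 there.

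If the condition in (b) fails, Lemma \ref{lem:closure} gives a neighborhood with no degenerate distribution. There $\gamma_0=0$, so $f^*$ satisfies C1, C2 and C3.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:1} and \ref{cor:2}]
When all variables in $\cS$ are continuous, both conditions in Theorem \ref{thm:1} reduce to the existence of a rival, which is the negation of (iii). The preceding proof supplies the consistent estimator in (ii). This proves Corollary \ref{cor:1}.

In the two cases listed in Corollary \ref{cor:2}, no proper subset $\cM$ of $\cS$ is hard. So $\gamma$ is identically zero and $f^*$ is consistently estimable. In every other case there is $Z\in\cL$ such that neither $\cS\setminus\{X\}$ nor $\cS\setminus\{Z\}$ is discrete. Theorem \ref{thm:1}(a) then applies at any $p$ under which $Y$ is independent of $\cS$.
\end{proof}

\section*{Supplementary material}
\setcounter{subsection}{0}
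\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{Proof of Lemma \ref{lem:info}}

(i) We have $q(Y\in F_j\mid\cA)=\E_q\{q(Y\in F_j\mid\cB)\mid\cA\}$. Jensen's inequality gives $J_\cA\le J_\cB$. By strict convexity, equality holds exactly when the two conditional probabilities agree almost surely for every $j$. Since the $F_j$ form a countable determining family, this means that the two conditional laws of $Y$ agree almost surely.

(ii) Fix $j$. Let $\pi$ and $\pi'$ be $[0,1]$-valued versions of $q(Y\in F_j\mid\cA)$ and $q'(Y\in F_j\mid\cA)$. The variable $\mathrm{sign}(\pi-\pi')\{\one_{F_j}(Y)-\pi'\}$ takes values in $[-1,1]$. Its mean is $\E_q|\pi-\pi'|$ under $q$ and zero under $q'$. So $\E_q|\pi-\pi'|\le2\|q-q'\|$. Moreover,
\[
|\E_q\psi(\pi)-\E_{q'}\psi(\pi')|\le\E_q|\psi(\pi)-\psi(\pi')|+2\|q-q'\|\sup|\psi|.
\]
This tends to zero as $q'\to q$, since $\psi$ is bounded and uniformly continuous. Dominated convergence in $j$ gives continuity of $J_\cA$. By (i), $\cA$ is a blanket exactly on the closed set $\{J_\cA=J_\cS\}$.

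(iii) We use the universal consistency of partitioning regression (Gy\"orfi et al., 2002, Theorem 4.2). For a bounded response and any covariate law $\mu$ on $\mathbb{R}^d$, average $m$ training responses over cubes of side $h_m$, with value zero on empty cubes. If $h_m\to0$ and $mh_m^d\to\infty$, the expected squared $L^2(\mu)$ distance to the regression function tends to zero.

Apply this to the response $\one_{F_j}(Y)$ and covariate $\cA$ on the first half of the sample, obtaining $\hat\pi_j\in[0,1]$. If $\cA=\emptyset$, use the sample proportion. Average $\psi(\hat\pi_j)$ over the second half. Given the first half, this average has variance $O(1/n)$, and its conditional mean converges in probability to $\E_q\psi\{q(Y\in F_j\mid\cA)\}$. Being bounded, the average converges in mean. The sum of these averages with weights $\lambda_j$ converges in mean to $J_\cA(q)$ by dominated convergence.

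(iv) Enumerate as $(v_k,t_k,u_k)$, $k\ge1$, all triples consisting of a value of $\cA$, a rational number and a rational vector of length $|\cS|$. Put $G_k=\{\cA=v_k\}$ and
\[
D(q)=\sum_k2^{-k}\big|q(G_k)\,q(G_k,Y\le t_k,\cS\le u_k)-q(G_k,Y\le t_k)\,q(G_k,\cS\le u_k)\big|.
\]
Then $D(q)=0$ exactly when $\cA$ is a blanket. An empirical frequency has mean absolute error at most $n^{-1/2}/2$, so the empirical distribution $\hat q$ satisfies $\E_q|D(\hat q)-D(q)|\le2n^{-1/2}$. By Markov's inequality, the test that accepts when $D(\hat q)\le n^{-1/4}$ has the required property.

\subsection{Proof of Lemma \ref{lem:perturb}}

Since $\epsilon q^E\le q$, the measure $r$ is a probability distribution and $r\ge\epsilon s$. It has a density if $q$ does. The claims about $r_{Y,\cA}$ and $\|r-q\|$ are immediate.

Let $\kappa(\cdot\mid\cA)$ be the conditional law of $Y$ given $\cS$ under $q$. By (B2) it is also the conditional law under $q^E$, hence under $s$, and by linearity under $r$. So $\cA$ is a blanket under $r$.

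Suppose that some $V\in\cA$ is not essential under $r$. For each Borel set $F$ there is then a bounded measurable $h$ with
\[
\kappa(F\mid\cA)=h(\cA\setminus\{V\},\cS\setminus\cA)
\]
almost surely under $r$, and therefore under $s$. By Fubini's theorem,
\[
\kappa(F\mid\cA)=\int h(\cA\setminus\{V\},v)\,\nu(\mathrm{d}v)
\]
almost surely under $q^E$. Thus $\cA\setminus\{V\}$ is a blanket under $q^E$, a contradiction. Every member of $\cA$ is therefore essential under $r$. So every blanket under $r$ contains $\cA$, and $\cA$ is the unique boundary.

\subsection{Proof of Lemma \ref{lem:generic}}

For openness, let $q_k\in\fK$ converge to $q\in\fG$, and put $E=E(q)\cap\bigcap_kE(q_k)$. Only countably many values of $U$ and $U'$ are excluded by $E$. So $E$ differs from $E(q_k)$ by a $q_k$-null set, and from $E(q)$ by a $q$-null set. Hence $q_k(E(q_k))\to q(E(q))>0$ and $q_k^{E(q_k)}\to q^{E(q)}$. By (B2), $\cM$ and $\cL$ are blankets under $q_k^{E(q_k)}$. None of their finitely many proper subsets is a blanket under the limit, so by Lemma \ref{lem:info}(ii) none is for large $k$. Thus $q_k\in\fG$ eventually.

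For density, let $q\in\fK$ and $0<\epsilon<1$. Choose an interval $I$ of positive length such that $E=\{U\notin I,U'\notin I\}$ has $q(E)>1-\epsilon$. For each $V\in\cS\cup\{Y\}$, choose two laws $\tau_{V,0}$ and $\tau_{V,1}$ with densities, concentrated on disjoint sets. For $U$ and $U'$, take these sets inside $I$.

Let $\beta_V$, $V\in\cL$, be independent fair bits. With addition modulo two, put
\[
\beta_X=\sum_{V\in\cS\setminus\cM}\beta_V,\qquad \beta_Y=\sum_{V\in\cL}\beta_V=\sum_{V\in\cM}\beta_V.
\]
Since $\cS\setminus\cM$ is nonempty, the bits indexed by $\cM$ are also independent and fair. Given all the bits, draw each $V$ independently from $\tau_{V,\beta_V}$, and call the resulting distribution $s$.

Each variable reveals its bit. So $\cM$ and $\cL$ each determine $\beta_Y$ and are blankets under $s$. A proper subset of either is independent of $Y$, whereas $\cS$ is not. Both sets are therefore boundaries under $s$.

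Put $q'=(1-\epsilon)q^E+\epsilon s$. Then $\|q'-q\|\le2\epsilon$. By (B2) and (B3), using $U$ for $\cM$ and $U'$ for $\cL$, we have $q'\in\fK$. Since $s(E(q'))=1$, we also have $q'(E(q'))\ge\epsilon$, and conditioning $(q')^{E(q')}$ on $\{U\in I\}$ gives $s$. By (B2), no proper subset of $\cM$ or $\cL$ is a blanket under $(q')^{E(q')}$. Hence $q'\in\fG$.

\subsection{Proof of Lemma \ref{lem:imitate}}

We may assume $\delta<1$. Fix $N$ with $n^2/N<\delta/4$, and $\beta\in(0,\epsilon)$ with $n\beta<\delta/4$.

For a point $\xi$ in the sample space of $(Y,\cS)$, let $\Gamma_h(\xi)$ be the law obtained by adding independent uniform noise on $[-h,h]$ to each continuous coordinate. In the full model take $h=0$, so that $\Gamma_h(\xi)$ is a point mass. In the density model take $h>0$, to be chosen below. In both cases $\Gamma_h(\xi)\in\fS$, and under it $Y$ is independent of $\cS$. The average $s_h=\int\Gamma_h(\xi)\,s(\mathrm{d}\xi)$ equals $s$ in the full model. In the density model it converges to $s$ as $h\to0$, by continuity of translation in $L^1$.

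Draw $\xi_1,\ldots,\xi_N$ independently from $s$, and form the random distribution
\[
\hat r=(1-\epsilon)q+\frac{\epsilon}{N}\sum_{i=1}^N\Gamma_h(\xi_i).
\]
To sample $n$ times from $\hat r$, first choose one of the $N+1$ components for each observation. These choices are independent of the $\xi_i$, and some index $i$ is chosen twice with probability at most $n^2/N$. Given choices with no repeated index, and after averaging over the $\xi_i$, the observations are independent with laws $q$ or $s_h$ according to the choices. Making the same choices but always drawing afresh from $s_h$ produces a sample from $(1-\epsilon)q+\epsilon s_h$. Therefore
\begin{equation}\label{eq:mix}
\big|\E(\E_{\hat r}\phi)-\E_r\phi\big|\le n^2/N+n\|s_h-s\|,
\end{equation}
where the outer expectation is over the $\xi_i$.

Let $I_i$ and $I_i'$ be the closed intervals of radius $h$ about the $U$- and $U'$-coordinates of $\xi_i$, and put
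\[
E=\Big\{U\notin\bigcup_iI_i,\ U'\notin\bigcup_iI_i'\Big\}.
\]
Call the draw \emph{good} if the $I_i$ are pairwise disjoint, the $I_i'$ are pairwise disjoint, and $q(E)\ge1-\beta$. Because $U$ is atomless under $s$, the $U$-coordinates of the $\xi_i$ are almost surely distinct and avoid the countably many atoms of $U$ under $q$. The same holds for $U'$. So almost every draw is good for $h=0$ and for all sufficiently small $h>0$. In either model we can therefore arrange that $n\|s_h-s\|<\delta/4$ and that the draw is good with probability greater than $1-\delta/4$.

Since $0\le\phi\le1$, inequality \eqref{eq:mix} now shows that some good draw has $\E_{\hat r}\phi>\E_r\phi-3\delta/4$. For this draw, put
\[
q'=(1-\epsilon)q^E+\frac{\epsilon}{N}\sum_{i=1}^N\Gamma_h(\xi_i).
\]
Every component belongs to $\fK$, and each of $U$ and $U'$ reveals the component. So $q'\in\fK$ by (B3). Finally, $\|q'-\hat r\|\le\beta$. This gives $\|q'-q\|\le\epsilon+\beta\le2\epsilon$ and $\E_{q'}\phi\ge\E_{\hat r}\phi-n\beta>\E_r\phi-\delta$.

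\subsection{Proof of Lemma \ref{lem:closure}}

Each $\sigma_Z$ is an infimum of $1$-Lipschitz functions of $p$, and hence is continuous. Together with Lemma \ref{lem:info}(ii), this shows that the stated condition defines a closed set. For necessity it therefore suffices to consider a degenerate $p$.

Let $\cM\ni X$ be a boundary under $p$. Put $\cW_0=\cM\setminus\{X\}$ and $\cZ=\cS\setminus\cM$. Since $\cL$ is a blanket, $\cZ$ is nonempty, and each of its members is a rival of $X$. If $\cW_0$ has an infinite sample space, then $\sigma_Z(p)=0$ for every $Z\in\cZ$ and we are done.

Suppose that this sample space is finite. As $\cW_0$ is not a blanket, there is a Borel set $F$ such that $\pi=p(Y\in F\mid\cS)$ is not almost surely a function of $\cW_0$. Choose a value $w_0$ of positive probability and a number $t$ with $0<p(\pi>t\mid\cW_0=w_0)<1$. Since $\cM$ and $\cL$ are blankets, $\pi=h_1(X,\cW_0)=h_2(\cZ,\cW_0)$ almost surely for Borel functions $h_1,h_2$. The sets
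\[
A=\{x:h_1(x,w_0)>t\},\qquad \tilde B=\{z:h_2(z,w_0)>t\}
\]
are nonempty and proper, and $p\{\cW_0=w_0,\ \one_A(X)\ne\one_{\tilde B}(\cZ)\}=0$. Pass from a point of $\tilde B$ to a point outside it by changing one coordinate at a time. At some step, changing a single variable $Z\in\cZ$, with the others fixed at a value $v$, leaves $\tilde B$. The section $B$ of $\tilde B$ at $v$ is thus nonempty and proper. Taking $w=(w_0,v)$ gives $\sigma_Z(p)=0$.

For sufficiency, let $Z$ be a rival with $\sigma_Z(p)=0$, and put $\cW=\cS\setminus\{X,Z\}$. If $\cW$ is not a blanket, then $p$ itself is degenerate, as is seen by taking $\cM=\cS\setminus\{Z\}$. Otherwise let $\kappa(\cdot\mid\cW)$ be the conditional law of $Y$ given $\cS$. In the density model, choose a version with a density at every value of $\cW$.

Fix $0<\epsilon<1$. There are nonempty proper sets $A,B$ and a singleton $C$ such that
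\[
R=\{\cW\in C,\ \one_A(X)\ne\one_B(Z)\}
\]
has $p(R)<\epsilon$. A non-discrete sample space contains infinitely many disjoint sets of positive reference measure, among which we can find two of arbitrarily small probability. By adding or removing such sets, we can arrange that $A,A^c,B,B^c$ and $C$ all have positive reference measure, while keeping $p(R)<\epsilon$.

Define a law $\nu$ of $\cS$ as follows. Draw $\cW$ from a density on $C$. Independently toss a fair coin, and draw $(X,Z)$ from a density on $A\times B$ or on $A^c\times B^c$ according to the outcome. Under $q$, let $\cS$ have law $(1-\epsilon)p(\cdot\mid R^c)+\epsilon\nu$. Then $q(R)=0$, so almost surely
\[
\zeta:=\one_C(\cW)\one_A(X)=\one_C(\cW)\one_B(Z).
\]
Choose distinct laws $\tau_0,\tau_1$ of $Y$ with densities. Let the conditional law of $Y$ given $\cS$ under $q$ be $(1-\epsilon)\kappa(\cdot\mid\cW)+\epsilon\tau_\zeta$. Then $q\in\fS$, $\|q-p\|\le3\epsilon$, and both $\cL$ and $\cS\setminus\{Z\}$ are blankets under $q$. If $\cW$ were a blanket, $\zeta$ would be a function of $\cW$ almost surely under $q$, and hence under $\nu$. But under $\nu$ it is a fair bit independent of $\cW$. So $q$ is degenerate, which completes the proof.

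\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Azadkia, M. \& Chatterjee, S. (2021). A simple measure of conditional dependence. \emph{Ann. Statist.} 49.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? \emph{Electron. J. Statist.} 14.

Bellot, A. (2026). Two layers of instability in causal estimation. arXiv:2606.21185.

Boeken, P., Skapinakis, E., Genin, K. \& Mooij, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

Caraker, D., Arnold, B. \& Rhoads, D. (2026). The attribution impossibility: No feature ranking is faithful, stable, and complete under collinearity. arXiv:2605.21492.

Fink, A. (2011). The binomial ideal of the intersection axiom for conditional probabilities. \emph{J. Algebraic Combin.} 33.

Gy\"orfi, L., Kohler, M., Krzy\.zak, A. \& Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

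Janzing, D., Balduzzi, D., Grosse-Wentrup, M. \& Sch\"olkopf, B. (2013). Quantifying causal influences. \emph{Ann. Statist.} 41.

Lauritzen, S. (2024). Total variation convergence preserves conditional independence. \emph{Statist. Probab. Lett.}

Peters, J. (2015). On the intersection property of conditional independence and its application to causal discovery. \emph{J. Causal Inference} 3.

Shah, R. D. \& Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48.

Sutherland, D. J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.

Verdinelli, I. \& Wasserman, L. (2024). Feature importance: A closer look at Shapley values and LOCO. \emph{Statist. Sci.} 39.

Wang, Y. \& Wang, L. (2020). Causal inference in degenerate systems: An impossibility result. \emph{Proc. AISTATS}. arXiv:1711.04466.

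Zhao, J., Zhou, Y., Zhang, X. \& Chen, L. (2016). Part mutual information for quantifying direct associations in networks. \emph{Proc. Natl. Acad. Sci. USA} 113.

\endgroup
\end{document}
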